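# Sensor Networks with Random Links: Critical Weight and Convergence Rate for Every Moment of the Consensus Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar and Moura proved that average consensus over independently failing links converges for *some* link weight $\alpha$ if and only if the mean graph has positive algebraic connectivity. This paper determines *which* weights give convergence, and *at what rate*, for every moment of the error of real order $q\ge1$. Up to a relative change of $O(\sqrt\alpha)$ in the weight, the convergence factor is the value of a deterministic problem that trades the spectrum of a modified mean Laplacian against a relative entropy. The bounds: (1) are two-sided and hold at every iteration; (2) have constants independent of the network size, the graph, the link probabilities, and $q$; and (3) have an error whose order cannot be improved. They give the critical weight and the best achievable rate of each moment, with a relative error that vanishes as the largest expected degree grows. For arbitrary degrees, and weights no larger than that of Kar and Moura, we also find every moment rate within a factor of 8, by a formula that interpolates between algebraic connectivity and minimum cut.

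## I. Introduction

We study average consensus with a constant weight $\alpha$ on a network whose links fail independently of each other and over time. Kar and Moura [1] show that a convergent weight exists exactly when $\lambda_2(\overline L)>0$, where $\overline L$ is the mean Laplacian. They prove that $\alpha=1/(2d_{\max})$ suffices and that $\alpha<2/\lambda_N(\overline L)$ is necessary, and they bound the rate from one side. Their mean square criterion concerns the expected norm of the error, which is the case $q=1$ below. Higher moments matter when an accuracy must be reached with high confidence, since they are governed by rare runs of the network.

References [2], [3] treat almost sure convergence. The second moment is well understood: [4], [7] bound it through $\mathrm E[W^2]$, where $W$ is the weight matrix; [5], [6] give its exact rate through the covariance recursion; and [8] derives the corresponding critical step size. For an even integer $q$, the rate is determined by the expected $q$th Kronecker power of $W$, see [9]. That matrix is exponentially large and does not show the role of the topology. At the other extreme, [10] proves that, for stochastic weight matrices, the probability that the error exceeds a fixed level decays at a rate given by a minimum cut.

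For general random matrix products, [11] bounds moments from above, with a correction that grows with $q$ and is not proportional to the spectral gap. References [12], [13] compute all moment rates under rotation invariance, which fails for networks. We know of no earlier asymptotically exact estimate that is uniform in both the network and the order of the moment.

Our main result, Theorem 8, provides one. Let $Q$ be any alternative assignment of link probabilities, $L_Q$ its mean Laplacian, and $K(Q)$ its relative entropy from the true assignment. The convergence factor of the $q$th moment is

$$\max_Q\ e^{-K(Q)/q}\max\{1-\alpha\lambda_2(L_Q),\ \alpha\lambda_N(L_Q)-1\},$$

up to multiplying each occurrence of $\alpha$ by $1+O(\sqrt\alpha)$. The weight matrices need not be stochastic or contractive. It follows that the $q$th moment converges for weights below, and diverges for weights above,

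$$\alpha_q=\min_Q\frac{1+e^{K(Q)/q}}{\lambda_N(L_Q)},\tag{1}$$

outside a window of relative width $O(\sqrt{\alpha_q})$.

Formulas of this type are called mean-field approximations. References [14]–[16] bound their error for general partition functions. Here the error must also be small relative to the spectral gap, however small the gap is. We reveal the links one at a time and use the chain rule for entropy, a device from Marton's transportation method [17]. Lemmas 4 and 7 are the additional ingredients that give the relative error bound.

Section II fixes the model, and Section III collects the lemmas. Section IV proves the main theorem and locates the critical weight. Section V studies the convergence rate. Section VI solves the complete graph and examines sharpness, and Section VII concludes.

## II. Distributed Average Consensus

### A. Random Topology

The supergraph $G=(V,\mathcal E)$ is simple and connected, with $N\ge3$ sensors and maximum degree $d_{\max}$. For a link $e=(n,l)$, let $b_e$ be the difference of the $n$th and $l$th coordinate vectors, so $\|b_e\|^2=2$. For $Q\in[0,1]^{\mathcal E}$ put

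$$L_Q=\sum_e Q_e\,b_eb_e^T .$$

We regard all Laplacians and weight matrices as operators on $H=\mathbf 1^\perp$. The eigenvalues of $L_Q$ on $H$ are $\lambda_2(L_Q)\le\dots\le\lambda_N(L_Q)$.

The link states $\xi_e(i)$ are independent Bernoulli variables with means $P_e\in(0,1]$. The mean Laplacian is $\overline L=L_P$, and connectedness of $G$ is the condition $\lambda_2(\overline L)>0$ of [1]. We omit the time index when only one step is involved.

### B. Average Consensus

For a weight $\alpha>0$, the deviation $z(i)\in H$ of the state from its average obeys

$$z(i+1)=W(i)z(i),\qquad W(i)=I-\alpha L_{\xi(i)} .$$

Throughout, $q\ge1$ is real, $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$ for a scalar random variable $Z$.

*Definition 1 (Convergence factor):* Let

$$D_q(i)=\max_{z(0)\in H,\ \|z(0)\|=1}\big(\mathrm E\|z(i)\|^q\big)^{1/q},\qquad C_q(\alpha)=\lim_{i\to\infty}D_q(i)^{1/i}.$$

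Conditioning on the first $i$ steps gives $D_q(i+j)\le D_q(i)D_q(j)$, so the limit exists and equals $\inf_i D_q(i)^{1/i}$. Consensus *converges in $q$th mean* if $\mathrm E\|z(i)\|^q\to0$ for every $z(0)$. Since $H$ is finite dimensional, this is equivalent to $C_q(\alpha)<1$. In that case $\sum_i\mathrm E\|z(i)\|^q<\infty$, so convergence is also almost sure.

### C. Tilted Topologies

Let $\mathcal Q$ be the set of $Q\in[0,1]^{\mathcal E}$ with $Q_e=1$ whenever $P_e=1$. On this compact convex set define

$$K(Q)=\sum_e k(Q_e,P_e),\qquad k(u,p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}.$$

The function $K$ is continuous and convex, and it vanishes only at $P$.

*Definition 2 (Variational factor):* For $|\theta|\le1$ let

$$\rho_\theta(Q)=\max_{a}\big(|1-a|+\theta a\big),\qquad \kappa_q(\alpha,\theta)=\max_{Q\in\mathcal Q}e^{-K(Q)/q}\rho_\theta(Q),$$

where $a$ ranges over the eigenvalues of $\alpha L_Q$ on $H$. Also let

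$$A_q(\alpha)=\max_{Q\in\mathcal Q}e^{-K(Q)/q}\big(1-\alpha\lambda_2(L_Q)\big),\qquad B_q(\alpha)=\max_{Q\in\mathcal Q}e^{-K(Q)/q}\big(\alpha\lambda_N(L_Q)-1\big).$$

The number $\alpha_q$ is given by (1), with the minimum over $\mathcal Q$.

The term $A_q$ describes runs in which too few links are active. The term $B_q$ describes runs in which too many are active and the update overshoots. Note that $\kappa_q$ is nondecreasing in $\theta$.

## III. Preliminary Results

### A. Tilted Laplacians

*Lemma 3:* We have

$$\kappa_q(\alpha,\theta)=\max\{A_q((1-\theta)\alpha),\ B_q((1+\theta)\alpha)\}.\tag2$$

Moreover, $B_q(\alpha)<1$ for $\alpha<\alpha_q$, and $B_q(\alpha)>1$ for $\alpha>\alpha_q$. For $\alpha>0$ and $0<t\le1$,

$$1-A_q(t\alpha)\ge t\,(1-A_q(\alpha))>0.\tag3$$

*Proof:* Equation (2) follows from $|1-a|+\theta a=\max\{1-(1-\theta)a,\,(1+\theta)a-1\}$. The claims on $B_q$ restate (1). The function $A_q$ is a maximum of affine functions, hence convex, and $A_q(0)=1$. This gives the first inequality in (3). The maximum defining $A_q(\alpha)$ is attained, and each of its terms is below 1, because either $K(Q)>0$, or $Q=P$ and $\lambda_2(L_Q)>0$. ∎

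The next lemma shows that a large radius costs entropy linearly, and not just logarithmically.

*Lemma 4:* Let $0<\eta\le1$ and $c=\kappa_q(\alpha,\eta)$. Then $c\ge\eta$. For $Q\in\mathcal Q$, put $\varphi=\max\{1,\rho_\eta(Q)/c\}$. Then $K(Q)/q\ge\ln\varphi$, and

$$K(Q)/q\ge(\varphi+1)/4\qquad\text{if }\varphi\ge3 .$$

*Proof:* For $a\ge0$ we have $|1-a|+\eta a\ge\eta$, so $c\ge\rho_\eta(P)\ge\eta$. The logarithmic bound follows from the definition of $c$.

Let $\varphi\ge3$, $t=4/(\varphi+1)$, and $Q'=(1-t)P+tQ$. Since $\rho_\eta(Q)=\max_\pm\|I-(1\pm\eta)\alpha L_Q\|$ and $L_Q$ is linear in $Q$, the triangle inequality gives

$$t\rho_\eta(Q)\le\rho_\eta(Q')+(1-t)\rho_\eta(P)\le c\,e^{tK(Q)/q}+(1-t)c .$$

Here we used $K(Q')\le tK(Q)$. Hence $e^{tK(Q)/q}\ge t(\varphi+1)-1=3$, and $K(Q)/q\ge1/t$. ∎

### B. Weight Matrices

We first reduce a product of weight matrices to one step. Define

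$$\sigma_q(\alpha)=\max_{x\in H,\ \|x\|=1}\|x^TWx\|_q .$$

This is a convex function of $\alpha$ with $\sigma_q(0)=1$. For even $q$, the lower bound below amounts to testing the Kronecker power of [9] on a product vector. Duality gives it for all $q$.

*Lemma 5:* For all $i\ge1$, $\ \sigma_q(\alpha)\le D_q(i)^{1/i}\le D_q(1)$.

*Proof:* The upper bound is submultiplicativity. For the lower bound, let $x$ attain $\sigma_q(\alpha)$, and let $q'$ be the exponent conjugate to $q$. Choose a function $f$ of the link states with $\|f\|_{q'}=1$ and $\mathrm E[f\,x^TWx]=\sigma_q(\alpha)$.

The operator $T=\mathrm E[fW]$ is symmetric, so it has a unit eigenvector $z(0)\in H$ with eigenvalue at least $\sigma_q(\alpha)$. By independence over time,

$$T^iz(0)=\mathrm E\Big[z(i)\prod_{j<i}f(\xi(j))\Big].$$

The product has $q'$-norm 1, so Hölder's inequality gives $\sigma_q(\alpha)^i\le D_q(i)$. ∎

*Lemma 6:* If $\alpha\le1/25$, then $\sigma_q(\alpha)\ge\kappa_q(\alpha,-5\sqrt\alpha)$.

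*Proof:* Put $\eta=5\sqrt\alpha\le1$. Fix $Q\in\mathcal Q$, write $K=K(Q)$, and let $x\in H$ be a unit eigenvector of $\alpha L_Q$ with eigenvalue $m_0$. Then $x^TWx=1-Y$, where

$$Y=\sum_ey_e\xi_e,\qquad y_e=\alpha(b_e^Tx)^2\in[0,2\alpha],\qquad m_0=\sum_ey_eQ_e .$$

We must show that $\|1-Y\|_q\ge e^{-K/q}(|1-m_0|-\eta m_0)$, and we may assume $|1-m_0|>\eta m_0$.

Let $\psi(s)=\ln\mathrm Ee^{-sY}$. Jensen's inequality under the product law with means $Q$ gives

$$\psi(s)\ge-sm_0-K\qquad\text{for all real }s.\tag4$$

If $m_0=0$, letting $s\to\infty$ gives $\mathbb P(Y=0)\ge e^{-K}$, which suffices. Otherwise, set

$$\tau=\operatorname{sign}(1-m_0),\qquad m=(1+\tau\eta/2)m_0,\qquad h=\tau(1-m)=|1-m_0|-\eta m_0/2 .$$

It is enough to prove $\mathrm E|1-Y|^q\ge h^qe^{-K}$. Considering $m_0\ge1/2$ and $m_0<1/2$ separately shows that $h\ge\eta/4$. Since $m\le3m_0/2$,

$$\frac{2\alpha m}{h}\le\frac{12\alpha m_0}{\eta}\le\frac{\eta m_0}2=|m-m_0|.\tag5$$

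If $\tau(1-\mathrm EY)\ge h$, then $\|1-Y\|_q\ge h$ and we are done. Otherwise $m$ lies strictly between $m_0$ and $\mathrm EY$. Also, $m_0$ lies between the smallest and largest possible values of $Y$. Hence there is an $s$ with $\tau s>0$ such that $Y$ has mean $m$ under the law with density $e^{-sY-\psi(s)}$. Denote expectation under this law by $\mathrm E_s$. The links remain independent under it, so $\operatorname{Var}_sY\le2\alpha m$.

Let $w=\max\{\tau(1-Y),0\}$. Then $\mathrm E_sw\ge h$. As $w$ is a 1-Lipschitz function of $Y$, we have $|\operatorname{Cov}_s(w,Y)|\le2\alpha m$. Apply Jensen's inequality first to the $q$th power, and then to the exponential with weights $w/\mathrm E_sw$:

$$\begin{aligned}
\mathrm E|1-Y|^q&\ge e^{\psi(s)+sm}\,\mathrm E_s\Big[\big(we^{s(Y-m)/q}\big)^q\Big]\\
&\ge e^{\psi(s)+sm}(\mathrm E_sw)^q\exp\Big(\frac{s\operatorname{Cov}_s(w,Y)}{\mathrm E_sw}\Big)\\
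&\ge h^q\exp\Big(-K+|s|\Big(|m-m_0|-\frac{2\alpha m}h\Big)\Big).
\end{aligned}$$

The last line uses (4) and $s(m-m_0)>0$. By (5), it is at least $h^qe^{-K}$. ∎

The final lemma is deterministic. It bounds the effect of a perturbation $\zeta$ on one update. Its useful feature is that the coefficients of the terms in $\zeta$ depend on neither $T$ nor $R$.

*Lemma 7:* Let $0<\eta\le1$, $\eta\le c\le R$, and $\beta=\min\{1,c^{-2}\}$. Let $T$ be symmetric positive semidefinite, with $|1-a|+\eta a\le R$ for each of its eigenvalues $a$. Then, for every unit vector $x$ and every vector $\zeta$,

$$\ln\|(I-T)x-\zeta\|\le\ln R-\frac{\eta\,x^TTx}{4R}-\beta\,x^T\zeta+\frac{25\|\zeta\|^2}{2\eta c}.$$

*Proof:* For an eigenvalue $a$, put $u=1-a$ and $\delta=(R-|u|)/\eta$. Then $u\le1$, $|u|\le R$, $\delta\ge a$, and $\delta\ge R-|u|$. We claim that

$$(u-\beta R^2)^2\le12R^3\delta/c.\tag6$$

Suppose $R\le1$. Then $\beta=1$, $|u-R^2|\le2R$, and $1-R\le a\le\delta$. If $R\le1/2$, then $\delta\ge1/2$, so $|u-R^2|\le4R\delta$. If $R>1/2$, then

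$$|u-R^2|\le\max\{a,1-R^2\}\le2\delta\le4R\delta .$$

In both cases $(u-R^2)^2\le8R^2\delta\le8R^3\delta/c$.

Suppose $R>1$. Then $\beta R^2\ge1\ge u$ and $\beta\le1/c$, so $0\le\beta R^2-u\le2R^2/c$. Also $R-u\le R-|u|+2a\le3\delta$, and therefore

$$\beta R^2-u\le R(R-1)+(R-u)\le2R(R-u)\le6R\delta .$$

Multiplying the two upper bounds completes the proof of (6).

Expand $x$ in an orthonormal eigenbasis of $T$. Let $\bar\delta$ be the average of $\delta$, weighted by the squared coefficients, so that $\bar\delta\ge x^TTx$. Put $y=(I-T)x$ and $v=y/R^2-\beta x$. From $R^2-u^2\ge\eta R\delta$ and (6),

$$R^2-\|y\|^2\ge\eta R\bar\delta,\qquad\|v\|^2\le\frac{12\bar\delta}{cR}.$$

Using $\ln t\le(t^2-1)/2$ and $R^2\ge\eta c$, we get

$$\ln\frac{\|y-\zeta\|}R\le-\frac{\eta\bar\delta}{2R}-\beta x^T\zeta-v^T\zeta+\frac{\|\zeta\|^2}{2\eta c}.$$

Finally, the arithmetic-geometric mean inequality gives

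$$|v^T\zeta|\le\frac{\eta\bar\delta}{4R}+\frac{12\|\zeta\|^2}{\eta c}.$$

Combining the last two displays proves the lemma. ∎

## IV. Convergence of Average Consensus: All Moments

### A. Convergence Factor

*Theorem 8:* For every network, every $q\ge1$, every $0<\alpha\le1/900$, and every $i\ge1$,

$$\kappa_q\big(\alpha,-5\sqrt\alpha\big)\ \le\ D_q(i)^{1/i}\ \le\ \kappa_q\big(\alpha,30\sqrt\alpha\big).$$

In particular, $C_q(\alpha)$ satisfies the same bounds.

*Proof:* The lower bound follows from Lemmas 5 and 6. For the upper bound, put $\eta=30\sqrt\alpha\le1$ and $c=\kappa_q(\alpha,\eta)$. Fix a unit vector $x\in H$, and let $Z=\mathrm E\|Wx\|^q$. By Lemma 5, it suffices to prove $Z\le c^q$. We may assume $Z>0$.

Let $\mu$ be the law of the link states that has density $\|Wx\|^q/Z$ with respect to the true law. Order the links, and define

$$Q_e=\mu\big(\xi_e=1\mid\xi_{e'},\ e'<e\big).$$

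Then $Q$ is a random element of $\mathcal Q$. The relative entropy of $\mu$ from the true law is $q\,\mathrm E_\mu\ln\|Wx\|-\ln Z$. By the chain rule, it also equals $\mathrm E_\mu K(Q)$. Thus

$$\frac1q\ln Z=\mathrm E_\mu\Big[\ln\|Wx\|-\frac{K(Q)}q\Big].\tag7$$

Write $Wx=(I-\alpha L_Q)x-\zeta$, where

$$\zeta=\alpha\sum_e(\xi_e-Q_e)(b_e^Tx)\,b_e,$$

and put $m=\alpha x^TL_Qx$. Under $\mu$, the variables $\xi_e-Q_e$ are martingale differences, and their vector coefficients are deterministic. Hence

$$\mathrm E_\mu\zeta=0,\qquad\mathrm E_\mu\|\zeta\|^2=\alpha^2\sum_e\mathrm E_\mu[Q_e(1-Q_e)]\,(b_e^Tx)^2\|b_e\|^2\le2\alpha\,\mathrm E_\mu m.\tag8$$

Lemma 4 gives $c\ge\eta$. We can therefore apply Lemma 7 to each outcome, with $T=\alpha L_Q$ and $R=\max\{c,\rho_\eta(Q)\}=c\varphi$. The numbers $c$ and $\beta$ are deterministic. Taking expectations, and using (7), (8), and $25\alpha/\eta=\eta/36$, we obtain

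$$\frac1q\ln Z\le\ln c+\mathrm E_\mu\Big[\ln\varphi-\frac{K(Q)}q+\frac{\eta m}R\Big(\frac\varphi{36}-\frac14\Big)\Big].\tag9$$

We show that the bracket is never positive. If $\varphi\le9$, its last term is at most 0, and $\ln\varphi\le K(Q)/q$ by Lemma 4. If $\varphi>9$, we use $\eta m\le R$ and the linear bound of Lemma 4. The bracket is then at most

$$\ln\varphi-\frac{\varphi+1}4+\frac\varphi{36}-\frac14=\ln\varphi-\frac{2\varphi}9-\frac12 .$$

This expression is negative at $\varphi=9$ and decreasing beyond it. So (9) gives $Z\le c^q$. ∎

### B. Critical Weight

*Theorem 9:* Let $q\ge1$ and $\varepsilon=30\sqrt{\alpha_q}$.

1. Suppose $\varepsilon<1$. If $0<\alpha\le(1-\varepsilon)\alpha_q$, consensus converges in $q$th mean and almost surely. If $\alpha\ge(1+\varepsilon)\alpha_q$, then $C_q(\alpha)>1$.
2. For every network, consensus converges in $q$th mean if $0<\alpha<\min\{\alpha_q/2,1/900\}$. It does not if $\alpha\ge2$.

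*Proof:* In both convergence claims, $\eta=30\sqrt\alpha$ satisfies $\eta<1$ and $(1+\eta)\alpha<\alpha_q$. Lemma 3 gives $\kappa_q(\alpha,\eta)<1$, and Theorem 8 applies.

For divergence in part 1, let $\alpha'=(1+\varepsilon)\alpha_q<2\alpha_q$. Then $\alpha'\le1/25$ and $5\sqrt{\alpha'}\le\varepsilon/4$, so $(1-5\sqrt{\alpha'})\alpha'>\alpha_q$. Lemmas 3 and 6 give $\sigma_q(\alpha')>1$. Since $\sigma_q$ is convex and $\sigma_q(0)=1$, we have $\sigma_q(\alpha)>1$ for all $\alpha\ge\alpha'$. Now apply Lemma 5.

For $\alpha\ge2$, let $x$ be the normalized projection on $H$ of a coordinate vector. Then $x^TL_\xi x$ is $N/(N-1)$ times a nonnegative integer. Hence $|x^TWx|\ge1$ for every outcome, and Lemma 5 gives $C_q(\alpha)\ge1$. ∎

Taking $Q=P$ in (1) gives $\alpha_q\le2/\lambda_N(\overline L)\le2/\bar d$, where $\bar d$ is the largest expected degree. The undecided window in part 1 therefore has relative width $O(\bar d^{-1/2})$, uniformly in $q$. For arbitrary degrees, the two parts place the boundary within a universal factor of $\min\{\alpha_q,1\}$.

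**A note on unequal weights.** The proofs of Theorem 8 and of part 1 of Theorem 9 use only that the vectors $b_e$ span $H$ and satisfy $\|b_e\|^2\le2$. Both results thus cover link weights $\alpha w_e$ with $0<w_e\le1$: replace $b_e$ by $\sqrt{w_e}\,b_e$.

## V. Convergence Rate

### A. Best Achievable Rate

In a poorly connected network $C_q$ is close to 1, and the meaningful quantity is the gap $1-C_q$. Theorem 8 controls it with a relative error.

*Corollary 10:* If $\varepsilon=30\sqrt{\alpha_q}<1$, then

$$\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\sup_\alpha\,(1-C_q(\alpha))}{\sup_\alpha\,(1-\kappa_q(\alpha,0))}\le\frac{1+\varepsilon}{1-\varepsilon}.$$

*Proof:* Put $t=(1-\varepsilon)/(1+\varepsilon)$. If $\kappa_q(\alpha,0)<1$, then $\alpha\le\alpha_q$. Theorem 8 and (2) give

$$C_q\big(\alpha/(1+\varepsilon)\big)\le\max\{A_q(t\alpha),B_q(\alpha)\}.$$

By (3), the gap at the weight $\alpha/(1+\varepsilon)$ is at least $t(1-\kappa_q(\alpha,0))$.

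Conversely, if $C_q(\alpha)<1$, then $\alpha<2\alpha_q$ by Theorem 9, so $5\sqrt\alpha\le\varepsilon$. With $\alpha'=(1-\varepsilon)\alpha$, Lemmas 5 and 6 give $C_q(\alpha)\ge\max\{A_q(\alpha'/t),B_q(\alpha')\}$. By (3), $1-C_q(\alpha)\le(1-\kappa_q(\alpha',0))/t$. ∎

### B. Weights up to $1/(2d_{\max})$

For the weight used in [1], and for smaller weights, only the algebraic connectivity of the tilted networks matters.

*Corollary 11:* If $\alpha\le\min\{1/(2d_{\max}),1/900\}$, then for all $q\ge1$,

$$1-30\sqrt\alpha\le\frac{1-C_q(\alpha)}{1-A_q(\alpha)}\le1+5\sqrt\alpha .$$

*Proof:* Since $\lambda_N(L_Q)\le2d_{\max}$, the eigenvalues of $\alpha L_Q$ lie in $[0,1]$. Hence $\kappa_q(\alpha,\theta)=A_q((1-\theta)\alpha)$. Apply Theorem 8 and (3). ∎

If a constant factor is acceptable, the condition $\alpha\le1/900$ can be dropped, and it suffices to consider tilts that delete links. Let $\ell_e=-\ln(1-P_e)\in(0,\infty]$. For $F\subseteq\mathcal E$, let $\ell(F)=\sum_{e\in F}\ell_e$, and let $\overline L_{-F}$ be the mean Laplacian with the links of $F$ removed. For $s>0$ define

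$$\Phi(s)=\min_{F\subseteq\mathcal E}\big\{\ell(F)+s\lambda_2(\overline L_{-F})\big\}=\min_{x\in H,\ \|x\|=1}\sum_e\min\{\ell_e,\ sP_e(b_e^Tx)^2\}.$$

The two forms agree by the variational characterization of $\lambda_2$. For $s\le1/2$ we have $\Phi(s)=s\lambda_2(\overline L)$, a multiple of the quantity in [1]. As $s\to\infty$, $\Phi(s)$ increases to the minimum cut with capacities $\ell_e$, the quantity in [10].

*Theorem 12:* If $0<\alpha\le1/(2d_{\max})$, then for all $q\ge1$ and $i\ge1$,

$$e^{-2i\,\Phi(q\alpha)}\le D_q(i)^q\le e^{-i\,\Phi(q\alpha)/4}.$$

*Proof:* Let $F$ attain $\Phi(q\alpha)$, and put $a=\alpha\lambda_2(\overline L_{-F})$. Bounding $\lambda_2$ by the average eigenvalue on $H$ gives $a\le\alpha Nd_{\max}/(N-1)\le3/4$, so $1-a\ge e^{-2a}$. Start from a corresponding unit eigenvector $z(0)$. With probability $e^{-i\ell(F)}$, all links of $F$ fail in each of the first $i$ steps. Given this event, $z(i)$ has mean $(1-a)^iz(0)$. Jensen's inequality gives $D_q(i)^q\ge e^{-i\ell(F)-2iqa}$, which implies the lower bound.

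For the upper bound, the eigenvalues of $W$ lie in $[0,1]$. So, for a unit vector $x\in H$, we have $\|Wx\|^2\le x^TWx\le e^{-\alpha x^TL_\xi x}$. By independence,

$$\mathrm E\|Wx\|^q\le\exp\Big(-\sum_ef_{P_e}\big(\tfrac12q\alpha(b_e^Tx)^2\big)\Big),\qquad f_p(t)=-\ln(1-p+pe^{-t}).\tag{10}$$

We claim that $f_p(t)\ge\frac12\min\{pt,\ell\}$, where $\ell=-\ln(1-p)$. This is clear for $p=1$. For $p<1$, the function $f_p$ is concave and increasing with $f_p(0)=0$, so it suffices to check $t=\ell/p$. Put $u=e^{-\ell/2}$. The elementary bound $\ell\ge2p/(2-p)$ gives $\ell/p\ge1+\ell/2$. Therefore

$$1-p+pe^{-\ell/p}\le u^2+(1-u^2)u/e\le u,$$

which proves the claim. The sum in (10) is thus at least $\Phi(q\alpha)/4$, and Lemma 5 completes the proof. ∎

Let $T(\epsilon,\delta)$ be the least $i$ such that $\mathbb P(\|z(i)\|>\epsilon\|z(0)\|)\le\delta$ for every $z(0)$. For gossip, [4] estimates this time when $\delta=\epsilon$. Theorem 12 covers all higher confidence levels in the present model.

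*Corollary 13:* Let $\alpha\le1/(2d_{\max})$, $0<\delta\le\epsilon<1$, $\delta\le1/4$, and $q=\ln\delta/\ln\epsilon$. Then

$$\frac{\ln(1/\delta)}{4\,\Phi(q\alpha)}\le T(\epsilon,\delta)\le\Big\lceil\frac{8\ln(1/\delta)}{\Phi(q\alpha)}\Big\rceil .$$

*Proof:* We have $\epsilon^q=\delta$. Markov's inequality bounds the probability by $\delta^{-1}e^{-i\Phi(q\alpha)/4}$, which gives the upper bound. Since $\|z(i)\|\le\|z(0)\|$, at $i=T(\epsilon,\delta)$ we have $e^{-2i\Phi(q\alpha)}\le\epsilon^q+\delta=2\delta\le\sqrt\delta$. This gives the lower bound. ∎

## VI. Performance Results

### A. The Complete Graph

For the model of [2], the variational problem reduces to one scalar variable.

*Corollary 14:* Let $G$ be complete, with $P_e=p\in(0,1)$. Fix $a,b>0$, and let $\alpha=a/N$ and $q=bN$. Then

$$\lim_{N\to\infty}C_q(\alpha)=\max_{0\le u\le1}e^{-k(u,p)/b}\,|1-au| .$$

*Proof:* The eigenvalues of $\alpha L_Q$ are at most $a$, so Theorem 8 gives $C_q(\alpha)-\kappa_q(\alpha,0)\to0$.

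Let $Q$ equal $u$ on the links at one sensor and $p$ elsewhere. Then $Nu$ is an eigenvalue of $L_Q$ on $H$, and $K(Q)=(N-1)k(u,p)$. This proves the lower bound.

For the upper bound, take any $Q$ and a unit eigenvector $x\in H$ of $L_Q$, with eigenvalue $Nu$. The numbers $\omega_e=(b_e^Tx)^2\le2$ sum to $N$, and $u=\sum_e\omega_eQ_e/N\in[0,1]$. Fix $\delta>0$. If $\omega_e>(1+\delta)^2$, then $x$ exceeds $\delta$ in absolute value at both ends of $e$. There are at most $\delta^{-4}$ such links. By convexity,

$$Nk(u,p)\le\sum_e\omega_ek(Q_e,p)\le(1+\delta)^2K(Q)+2\delta^{-4}\max_{0\le v\le1}k(v,p).$$

Substitute this bound on $K(Q)$ into $\kappa_q(\alpha,0)$, let $N\to\infty$, and then let $\delta\to0$. ∎

The limiting critical value of $N\alpha$ is therefore $\min_u(1+e^{k(u,p)/b})/u$. It decreases from $2/p$ to $2$ as $b$ goes from $0$ to $\infty$. The sufficient weight of [1] corresponds to $N\alpha\to1/2$.

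### B. Sharpness

*The order $\sqrt\alpha$ in Theorem 8 is optimal.* Take the complete graph with $N\ge1800$, $P_e=1/2$, $\alpha=2/N$, and $q=2$. Then $\mathrm EW=0$ on $H$. For every unit vector $x\in H$,

$$\mathrm E\|Wx\|^2=2\alpha^2\sum_e\omega_e/4=\alpha,$$

so $C_2(\alpha)=\sqrt\alpha$. Pinsker's inequality gives $\sum_e(Q_e-\frac12)^2\le K(Q)/2$, and $\sum_e\omega_e^2\le2N$. By the Cauchy–Schwarz inequality, each eigenvalue of $\alpha L_Q$ is within $\sqrt{2\alpha K(Q)}$ of 1. For $\theta\ge0$, it follows that

$$\kappa_2(\alpha,\theta)\le\theta+(1+\theta)\sqrt{2\alpha/e}.$$

This is below $\sqrt\alpha$ for $\theta=\sqrt\alpha/10$. So the constant 30 cannot be replaced by $1/10$, however small $\alpha$ is.

*Taking the smaller of the spectral and cut bounds does not give the rate.* Give the links of a path probability $1/2$, and all other pairs probability $N^{-5/2}$. Let $\alpha=1/(2d_{\max})$ and $q\alpha=N^{3/2}$. Then $q\alpha\lambda_2(\overline L)\ge1$, and the minimum cut is at least $\ln2$. However, deleting all links outside the path shows that

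$$\Phi(q\alpha)\le N^{-1/2}+N^{3/2}\frac{\pi^2}{2N^2}\le6N^{-1/2}.$$

By Theorem 12, both classical quantities overestimate the exponent $-q\ln C_q(\alpha)$ by a factor of order at least $\sqrt N$.

*Divergence of moments does not imply almost sure divergence.* Take the complete graph on an $n\times n$ array of sensors, with $P_e=1/2$, $\alpha=1/n$, and $n>4$. Then $\mathrm EW=(1-n/2)I$ on $H$, so all moments of order $q\ge1$ diverge. Yet, almost surely, there is a step at which exactly the links within rows are active, followed by a step at which exactly the links within columns are active. These two steps produce the exact average.

## VII. Conclusions

The criterion $\lambda_2(\overline L)>0$ of [1] decides whether a convergent weight exists. Theorems 8 and 9 identify the convergent weights and the convergence factor for every moment of order $q\ge1$, through one variational problem over link probabilities. The error is a relative change $O(\sqrt\alpha)$ of the weight, uniformly in the network and in $q$. The numerical constants have not been optimized, so these sharp statements concern small weights, while Theorem 12 gives the rates within a factor of 8 for all $\alpha\le1/(2d_{\max})$. We do not claim an efficient algorithm for the variational problem, which is not convex in general, and we do not determine the almost sure rate.
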